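# Nonuniqueness Theorems for the Continuous Limit of Bregman Mann Iterations and for Gradient Flows of Convex Functions in Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Mann iteration of a Bregman resolvent discretizes the autonomous equation $(\nabla g(x))'+Ax\ni0$. We show that this equation can have two solutions with the same initial value, already in dimension three, when $\nabla g$ and $A$ are continuous gradients of convex functions. In every $L^p$ space of dimension at least three, with $1<p<\infty$, $p\ne2$ and $g=\|\cdot\|^\sigma/\sigma$, $\sigma>1$, we construct a $C^1$ convex function for which uniqueness and the exponential formula both fail. We then treat the dual equation, which is the gradient flow of a convex function in a Banach space. For spaces of dimension at least three whose norm is $C^3$ away from the origin, we prove that the gradient curves of all continuous convex functions are unique if and only if the space is a Hilbert space. Uniqueness of gradient curves also fails in the above $L^p$ spaces, and it holds in every strictly convex plane.

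## 1. Introduction

Throughout, $E$ is a real Banach space, $\langle\cdot,\cdot\rangle$ is its pairing with $E^*$, and $J=\partial(\frac12\|\cdot\|^2)$ is the normalized duality mapping. In finite dimensions, $|\cdot|$ denotes a Euclidean norm.

Call a convex function $g$ on a reflexive space *admissible* if it is strongly coercive and is bounded, uniformly convex and uniformly smooth on bounded sets. In finite dimensions this means that $g$ is strongly coercive, differentiable and strictly convex. Then $\nabla g^*=(\nabla g)^{-1}$, and the Bregman distance is
$$D_g(x,y)=g(x)-g(y)-\langle x-y,\nabla g(y)\rangle. \tag{1}$$

For a maximal monotone operator $A$ and $r>0$, write $\operatorname{Res}^g_{rA}=(\nabla g+rA)^{-1}\nabla g$. Pang, Naraghirad and Wen [1, Theorem 14] approximate zeros of $A$ by the Mann iteration
$$z_n=\operatorname{Res}^g_{rA}x_n,\qquad x_{n+1}=\nabla g^*\big[\gamma_n\nabla g(x_n)+(1-\gamma_n)\nabla g(z_n)\big], \tag{2}$$
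where $\gamma_n\in[0,1]$. The case $\nabla g=J$ appears in [2]. We assume only that $\sum(1-\gamma_n)=\infty$. This covers both the control condition $\sum\gamma_n(1-\gamma_n)=\infty$ of [1] and the proximal point algorithm $\gamma_n=0$.

Put $t_n=r\sum_{k<n}(1-\gamma_k)$. Then $\nabla g(x_{n+1})-\nabla g(x_n)\in-(t_{n+1}-t_n)Az_n$, so (2) discretizes
$$\frac{d}{dt}\nabla g(x(t))+Ax(t)\ni0,\qquad x(0)=x_0. \tag{3}$$
A *solution* is a curve for which $\nabla g(x(\cdot))$ is locally Lipschitz and (3) holds almost everywhere. In a Hilbert space with $g=\frac12\|\cdot\|^2$, the solution is unique and is given by the exponential formula $x(t)=\lim_n(\operatorname{Res}^g_{(t/n)A})^nx_0$; see [3, 4]. We ask whether a semigroup also stands behind the Bregman iteration.

Equation (3) contains a second classical problem. Write it on $E^*$, let $A$ be the duality mapping of $E^*$, and put $u=\nabla g(x)$ and $\varphi=g^*$. It becomes
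$$Ju'(t)+\partial\varphi(u(t))\ni0. \tag{4}$$
For a continuous convex function $\varphi$ on any Banach space, a *gradient curve* is a Lipschitz curve $u:[0,T]\to E$ that is differentiable and satisfies (4) almost everywhere.

Uniqueness for equations of these two types is known when one of the operators is linear and self-adjoint and a strict monotonicity condition holds (DiBenedetto and Showalter [5], Colli and Visintin [6]). It is also known for various scalar parabolic equations [7, 8]. See [9] for recent work on (3) under the name *mirror flow*.

Ambrosio, Gigli and Savaré [10] develop a general existence theory for gradient flows. Their uniqueness theory needs a convexity property of the squared distance which, among normed spaces, only inner product spaces have. Ohta and Sturm [11] showed that gradient flows of convex functions for smooth non-Euclidean norms need not be contractive, but this does not decide uniqueness. For degenerate norms, nonuniqueness is elementary and well known.

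**Example 1.** Suppose that a norm-one functional $\xi$ equals $1$ at two distinct unit vectors $v_1,v_2$. Then $tv_1$ and $tv_2$ are both gradient curves of $\varphi=-\xi$.

We know of no published result that decides uniqueness in (4) for general convex $\varphi$ and smooth, strictly convex norms, even in finite dimensions.

In this paper we show that uniqueness fails for both equations, with no forcing term.

* Theorem 7 concerns (2) and (3) in $L^p$ spaces of dimension at least three, where $1<p<\infty$, $p\ne2$, and $g$ is a power of the norm. The iteration has no limit as $r\to0$, whatever control sequence is used.
* Theorem 9 concerns (4) in every space that contains $\ell_p^3$ for such a $p$, or contains a non-Euclidean three-dimensional subspace whose norm is $C^3$ away from $0$.

As an application, uniqueness of gradient curves characterizes Hilbert spaces among $C^3$ smooth spaces of dimension at least three.

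## 2. Properties of Bregman Iterations and of Non-Euclidean Norms

Let $y_r:[0,\infty)\to E^*$ be the piecewise affine curve with $y_r(t_n)=\nabla g(x_n)$. The first lemma collects standard facts.

**Lemma 2.** *Let $E$ be finite-dimensional and $g$ admissible. Let $A=\nabla f$, where $f$ is convex, Lipschitz and $C^1$ and has a minimizer. Then the following assertions hold.*

1. *For every minimizer $x^\circ$ we have $D_g(x^\circ,z_n)\le D_g(x^\circ,x_n)\le D_g(x^\circ,x_0)$, and $\{x_n\}$ converges to a minimizer.*
2. *For $t_n<t<t_{n+1}$ and $\vartheta=r-(t-t_n)$,*
$$y_r'=-\nabla f(z_n),\qquad \nabla g(z_n)=y_r+\vartheta y_r',\qquad 0\le\vartheta\le r\le t+\vartheta. \tag{5}$$
3. *Every sequence of curves $y_r$ with $r\to0$ has a subsequence converging locally uniformly to $\nabla g(x(\cdot))$ for some solution $x$ of (3).*

*Proof.* The three-point identity and monotonicity give
$$D_g(x^\circ,z_n)+D_g(z_n,x_n)\le D_g(x^\circ,x_n).$$
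Since $D_g(x^\circ,\nabla g^*(\cdot))$ is convex,
$$D_g(x^\circ,x_{n+1})\le D_g(x^\circ,x_n)-(1-\gamma_n)D_g(z_n,x_n).$$
Thus both sequences are bounded, and along a subsequence they have a common limit $\bar x$. The resolvent equation gives $\nabla f(\bar x)=0$. Hence $D_g(\bar x,x_n)$ decreases to zero, and $x_n\to\bar x$.

The second assertion restates (2). The third follows from the Arzelà–Ascoli theorem by passing to the limit in the integrated form of (5). ∎

The next lemma provides a planar mechanism that exchanges two states and doubles their distance. Let $q=p/(p-1)$, let $\Psi$ act on each coordinate by $s\mapsto|s|^{q-1}\operatorname{sgn}s$, and put $b_0=(0,0)$ and $b_1=(1,0)$.

**Lemma 3.** *Let $1<p<\infty$, $p\ne2$. There are $M,\varepsilon>0$, $\delta\in(0,\frac14)$ and convex $C^1$ functions $\rho_1,\dots,\rho_7$ on $\mathbb R^2$, with $\rho_m(0)=0$ and $|\nabla\rho_m|\le M$, having the following property. Suppose that $\eta:[0,7]\to\mathbb R^2$ is $4M$-Lipschitz and that, for each $m$,*
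$$|\eta'+\nabla\rho_m(\Psi(\eta))|\le\varepsilon\quad\text{a.e. on }[m-1+\varepsilon,\ m-\varepsilon]. \tag{6}$$
*If $|\eta(0)-b_\iota|\le\delta$ for some $\iota\in\{0,1\}$, then $|\eta(7)-2b_{1-\iota}|\le\delta$.*

*Proof.* For $a\ne0$, the map $\lambda\mapsto\langle a,\Psi(\eta+\lambda a)\rangle$ is an increasing homeomorphism of $\mathbb R$. Given a compact interval $I$, let $\lambda$ be the number of least modulus that it sends into $I$, and put $Q_{a,I}(\eta)=\eta+\lambda a$. This continuous map is a Bregman projection written in dual coordinates.

Let $d,\tilde d\in\mathbb R^2$ be such that the two numbers $\tilde d_i(d_i-\tilde d_i)$ have strictly opposite signs. The quotient
$$k_i=\big(\Psi(\eta+\tilde d)_i-\Psi(\eta)_i\big)/\tilde d_i$$
is a positive continuous function of $\eta_i$. As $\eta_i\to\infty$, it tends to $0$ if $q<2$ and to $\infty$ if $q>2$. Hence $k_1/k_2$ takes every positive value, and there is $\bar\eta$ with
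$$\langle d-\tilde d,\ \Psi(\bar\eta+\tilde d)-\Psi(\bar\eta)\rangle=0.$$
For $a=d-\tilde d$ and $I=\{\langle a,\Psi(\bar\eta)\rangle\}$, the map $Q_{a,I}$ fixes $\bar\eta$ and sends $\bar\eta+d$ to $\bar\eta+\tilde d$. So a translation followed by a projection changes the difference of a given pair of points from $d$ to $\tilde d$.

Apply this twice to the pair $b_0,b_1$, with differences
$$(1,0)\longmapsto(\tfrac12,2)\longmapsto(-3,1).$$
Translate so that the two images have first coordinates $\frac52$ and $-\frac12$. Then apply $Q_{(1,0),[0,2^{q-1}]}$ and $Q_{(0,1),\{0\}}$. For some $\delta\in(0,\frac14)$, the composition of these seven maps sends the closed $\delta$-ball about $b_\iota$ to the single point $2b_{1-\iota}$.

Now consider $\eta'=-\nabla\rho(\Psi(\eta))$ with $\rho=h(\langle a,\cdot\rangle)$, where $h$ is convex, Lipschitz and $C^1$. This is a scalar equation for the displacement along $a$, and its right-hand side is bounded, continuous and nonincreasing. Its forward solutions are therefore unique and depend continuously on the initial point.

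For linear $h$, the time-one map is a translation. If $h=\Lambda h_0$ and $\operatorname{argmin}h_0=I$, the distance between the time-one map and $Q_{a,I}$ decreases pointwise to zero as $\Lambda\to\infty$. By Dini's theorem the convergence is locally uniform. We can therefore choose $\rho_1,\dots,\rho_7$, normalized by $\rho_m(0)=0$, whose composed time-one maps send the two balls to within $\delta/2$ of their targets.

Let $M$ bound the gradients. If no $\varepsilon$ worked, the Arzelà–Ascoli theorem would give an exact solution that starts in one of the balls and ends at distance at least $\delta$ from its target. This is impossible. ∎

**Lemma 4.** *Let $P_0,P_1,\dots$ be convex $C^1$ functions on $\mathbb R^3$ such that $P_k\to0$ and $\nabla P_k\to0$ locally uniformly, and let $0<\varepsilon_k\to0$. There is a convex $C^1$ function $F$ with*
$$\nabla F=\sum_k\mu_k\nabla P_k,\qquad \mu_k\ge0,\qquad\sum_k\mu_k\le1,$$
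*where the weights $\mu_k$ depend on the point and have these properties:*

1. *If $\mu_k>0$, then $P_k\ge P_l-2\varepsilon_l$ for all $l$.*
2. *If $P_l>2\varepsilon_l$ for some $l$, then $\sum_k\mu_k=1$.*

*Proof.* Let $F(z)$ be the maximum of $\sum_k(\mu_kP_k(z)-\varepsilon_k\mu_k^2)$ over all $\mu_k\ge0$ with $\sum\mu_k\le1$. This set is compact in the product topology. The sum and its $z$-gradient are jointly continuous, and the maximizer is unique by strict concavity. Danskin's theorem on the derivative of a maximum shows that $F$ is $C^1$ with the stated gradient. The first property follows by moving a small mass from $k$ to $l$, and the second by increasing $\mu_l$. ∎

We also use the following special case of the extension theorem of Azagra and Mudarra.

**Lemma 5** (see [12]). *Let $K\subset\mathbb R^n$ be compact, let $\varphi:K\to\mathbb R$, and let $G:K\to\mathbb R^n$ be continuous. Suppose that $\varphi(x)-\varphi(y)>\langle x-y,G(y)\rangle$ for all distinct $x,y\in K$. Then $\varphi$ has a convex $C^1$ extension to $\mathbb R^n$ whose gradient on $K$ is $G$.*

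Let $X$ be a three-dimensional normed space with dual norm $N$. Call a unit vector $v_0$ *regular* if the norm is $C^3$ near $v_0$ and the unit sphere has positive Gaussian curvature there. Then $J$ is a $C^2$ diffeomorphism near $v_0$. Consequently $N$ is $C^3$ near $\xi_0=Jv_0$, and $D^2N(\xi_0)$ is positive semidefinite with kernel $\mathbb R\xi_0$.

**Lemma 6.** *Suppose that the three-dimensional space $X$ satisfies one of the following conditions:*

* *(a) $X=\ell_p^3$, where $1<p<\infty$ and $p\ne2$;*
* *(b) the norm of $X$ is $C^3$ away from $0$ and is not Euclidean.*

*Then there are a regular point $v_0$, a two-dimensional subspace $\Pi\subset X^*$ not containing $\xi_0=Jv_0$, and pairwise independent $d_1,d_2,d_3\in\Pi$ such that*
$$d_1+d_2+d_3=0,\qquad\sum_{i=1}^3\chi(d_i)>0,\qquad\text{where }\ \chi(d)=\frac{D^3N(\xi_0)[d,d,d]}{D^2N(\xi_0)[d,d]}. \tag{7}$$

*Proof.* Since $\chi(\lambda d)=\lambda\chi(d)$ for all $\lambda\ne0$, it suffices to make the sum nonzero.

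(a) Take $v_0$ proportional to $(1,1,1)$, and let $\Pi$ consist of the vectors with coordinate sum zero. For each of the three cyclic permutations $d$ of $(2,-1,-1)$, differentiation gives $\chi(d)=3^{1/q}(q-2)\ne0$.

(b) Suppose that all such sums vanish. Then $\chi$ is linear on $\Pi$ for every choice of $v_0$ and $\Pi$. Fix one choice and put $H(d)=N(\xi_0+d)$ for small $d\in\Pi$. By the homogeneity of $N$, at each such point there is a covector $\lambda$ with
$$3H_{ijk}=\lambda_iH_{jk}+\lambda_jH_{ik}+\lambda_kH_{ij}. \tag{8}$$
Contracting with the inverse Hessian gives $\lambda=\frac34\nabla\log\det\nabla^2H$. Thus the $C^1$ matrix $B=(\det\nabla^2H)^{-3/4}\nabla^2H$ satisfies $\partial_dB[d,d]=0$ for every constant vector $d$, that is,
$$\partial_1B_{11}=\partial_2B_{22}=\partial_2B_{11}+2\partial_1B_{12}=\partial_1B_{22}+2\partial_2B_{12}=0.$$
It follows that $\partial_1^2B_{12}=\partial_2^2B_{12}=0$ as distributions, so all entries of $B$ are polynomials. Since $\nabla^2H=(\det B)^{-3/2}B$, the function $H$ is analytic.

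By the classical cubic form theorem of Maschke, Pick and Berwald (see [13]), a smooth function of two variables with nonsingular Hessian that satisfies (8) has its graph locally on a quadric. The projective map $(d,s)\mapsto(\xi_0+d)/s$ carries the graph of $H$ onto a neighborhood of $\xi_0$ in the dual sphere. This neighborhood therefore lies on a quadric, which is nondegenerate because its curvature is nonzero. Its tangent planes correspond to the points of the unit sphere of $X$ near $v_0$. These points therefore lie on the dual quadric, which is also nondegenerate.

The set of regular points is open. It is nonempty, since it contains every point of the sphere where $|\cdot|$ is maximal. Each of its components lies on a single nondegenerate quadric, whose curvature is continuous and nowhere zero. Each component is therefore closed as well, and so it is the whole sphere. The sphere is thus an ellipsoid, centered at $0$ by symmetry. This is a contradiction. ∎

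## 3. Nonuniqueness Theorems for Bregman Flows and Gradient Flows

In the first construction, one coordinate serves as a clock that runs the mechanism of Lemma 3 infinitely often near $t=0$. The iteration skips all but finitely many runs, and the parity of their number decides the outcome.

**Theorem 7.** *Let $E$ be an $L^p$ space of dimension at least three, where $1<p<\infty$ and $p\ne2$. Let $g=\|\cdot\|^\sigma/\sigma$ with $\sigma>1$. There are a convex Lipschitz $C^1$ function $f$ with a minimizer, points $x_0,e\in E$, and numbers $r_j\downarrow0$ with the following property.*

*Let $A=\nabla f$ and $r\in[r_j,2r_j]$, and let $\{\gamma_n\}\subset[0,1]$ satisfy $\sum(1-\gamma_n)=\infty$. Then, for all $t\ge1$,*
$$\langle e,y_r(t)\rangle\le\tfrac14\ \text{ if $j$ is even},\qquad\langle e,y_r(t)\rangle\ge\tfrac34\ \text{ if $j$ is odd}. \tag{9}$$
*Moreover, the following assertions hold.*

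1. *Problem (3) has two distinct solutions on $[0,\infty)$.*
2. *For every $t\ge1$, the sequence $(\operatorname{Res}^g_{(t/n)A})^nx_0$ fails to converge weakly.*
3. *For each $r$, the iteration (2) converges to a zero of $A$, but this zero has no weak limit as $r\to0$.*

*Proof.* Three disjointly supported unit vectors span a copy $X$ of $\ell_p^3$. The natural norm-one projection $P$ onto $X$ satisfies $\nabla g=P^*\nabla(g|_X)$ on $X$. Iterations and solutions for $f$ on $X$ are therefore also iterations and solutions for $f\circ P$ on $E$.

We may thus assume that $E=\ell_p^3$. The three assertions then follow from (9) and Lemma 2. For the second, note that $[r_j,2r_j]$ contains a number $t/n$ whenever $j$ is large. It remains to prove (9).

Write $z=(z^1,\bar z)\in\mathbb R\times\mathbb R^2$, and let $x_0=(1,0,0)$. With $\sigma'=\sigma/(\sigma-1)$ we have
$$\nabla g^*(y)=\|y\|_q^{\sigma'-q}\,\Psi(y). \tag{10}$$

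*Step 1: the function $f$.* We choose three parameters in order.

* The number $\beta>0$ is small, depending only on $p$, $\sigma$ and the data of Lemma 3.
* The odd integer $\nu$ is so large that $\theta=\beta/(7\nu+1)$ satisfies $2^{-\nu}\le\theta^3$.
* The number $\kappa>0$ is small, depending on all earlier choices.

Put $h_j=\theta^j$ and $r_j=2\beta h_j$. Divide $(0,\beta]$ into the *idle intervals* $[\beta h_j,h_j]$ and the *blocks*
$$[h_j,\beta h_{j-1}]=[h_j,(7\nu+1)h_j],\qquad j\ge1.$$
Cut block $j$ into $\nu$ *cycles*, each consisting of seven intervals of length $h_j$. Number all cycles from right to left by $i=1,2,\dots$, and put $\alpha_i=\kappa\theta^32^{-i}$ for $i\ge0$. If cycle $i$ lies in block $j$, then $\alpha_i\le\kappa h_j^3$.

List all intervals, including the idle ones, from right to left as $I_k=[c_{k+1},c_k]$, $k\ge1$. Put $c_0=2\beta$ and $I_0=[\beta,\infty)$. The numbers $c_k$, $c_{k+1}$ and $c_k-c_{k+1}$ are comparable, with constants depending only on $\beta$ and $\nu$.

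If $I_k$ is the $m$th interval from the left in cycle $i$, and this cycle lies in block $j$, define
$$R_k(\bar z)=\alpha_i^qh_j^{-1}\rho_m(\alpha_i^{1-q}\bar z),\qquad\text{so that}\quad|\nabla R_k|\le M\alpha_i/h_j\le M\kappa c_k^2. \tag{11}$$
For all other $k$, put $R_k=0$. With $s_l=(1+c_l)^{1/(\sigma-1)}$, set
$$P_k(z)=\sum_{l>k}(c_{l-1}-c_l)(z^1-s_l)+R_k(\bar z),\qquad\varepsilon_k=\kappa c_k^2.$$
Note that $\partial_1P_k=c_k$. Let $F$ be given by Lemma 4. Choose a convex $C^1$ function $\omega$ with $\omega'=0$ on $(-\infty,2]$ and $\omega'=1$ on $[3,\infty)$, and define
$$f(z)=-z^1+\omega(z^1)+F(z).$$
This function is convex, Lipschitz and $C^1$. We call $I_k$ *active* at $z$ if $\mu_k(z)>0$.

*Step 2: the active intervals.* Suppose that $z^1>1$ and $|\bar z|\le1$. Since $P_l(z)/c_l\to z^1-1>0$, we have $\sum\mu_k=1$. If $I_k$ is active, comparison of $P_k$ with its neighbors in Lemma 4 gives
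$$z^1\ge s_{k+1}-O(\kappa)c_{k+1},\qquad\text{and}\quad z^1\le s_k+O(\kappa)c_k\ \text{ if }k\ge1.$$
In particular, only $I_0$ is active when $z^1\ge2$ and $\bar z=0$. Hence $f$ has a minimizer in $[2,3]\times\{0\}$. By Lemma 2, all resolvent points $z_n$ lie in a bounded set depending only on $p$ and $\sigma$.

For $z$ in this set, write $\nabla g(z)=(1+\hat c,\hat\eta)$, and suppose that
$$\hat c>0,\qquad|\hat\eta|\le(2M+2)\kappa\hat c. \tag{12}$$
By (10), $|\bar z|\le1$ and $(z^1)^{\sigma-1}-1=(1+O(\kappa))\hat c$. For small $\kappa$, the weights therefore sum to one, and every active $I_k$ satisfies
$$\hat c\ge(1-\theta)c_{k+1},\qquad\text{and}\quad\hat c\le(1+\theta)c_k\ \text{ if }k\ge1. \tag{13}$$

*Step 3: the iteration up to time $4\beta$.* Fix $r\in[r_j,2r_j]$, and note that $r\le\beta$. Write $y_r=(1+c,\eta)$, and let $z$ be the resolvent point in (5). For $t\le4\beta$ we have $\nabla g(z)=(1,0,0)+O(\beta)$, so $z^1<2$. Hence
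$$1-2\beta\le c'\le1,\qquad|\eta'|\le M\kappa.$$
By (5), $\hat c\ge(1-2\beta)(t+\vartheta)$ and $|\hat\eta|\le M\kappa(t+\vartheta)$. So (12) holds, and
$$c\le\hat c\le c+r,\qquad\hat c\ge(1-2\beta)r>(1+\theta)\beta h_j.$$
By (13), no interval to the left of $\beta h_j$ is ever active.

Let $a$ be an endpoint of an interval in a block $l\le j$. Then $\theta a\le\beta h_l$ and $r\le4\beta h_l$, so (13) yields two facts:

* If $c>a+5\beta h_l$, no interval to the left of $a$ is active.
* If $c<a-5\beta h_l$, no interval to the right of $a$ is active.

Thus $\eta$ changes only while $c$ lies in a block $l\le j$ or in one of its two margins of width $5\beta h_l$. In a margin adjacent to cycle $i$, it changes by at most $10\beta M\alpha_i$.

Consider cycle $i$ in block $l\le j$, with left endpoint $a$. Let $\tilde\eta(\tau)$ be the value of $\eta/\alpha_i$ when $c=a+h_l\tau$, for $0\le\tau\le7$. Only this cycle and its neighbors in the same block contribute to $\eta'$. By (11), $\tilde\eta$ is $4M$-Lipschitz. On $[m-1+6\beta,m-6\beta]$ exactly one interval is active, and (5), (10) and (11) give
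$$\tilde\eta'=-(1+O(\beta))\,\nabla\rho_m\Big((1+O(\beta))\,\Psi\big(\tilde\eta+O(\beta)\big)\Big).$$
The implied constants depend only on $p$, $\sigma$ and $M$. If $|\tilde\eta(0)-b_\iota|\le\delta$, then $|\tilde\eta|\le2+28M$, so uniform continuity gives (6) for small $\beta$.

By Lemma 3, if $\eta$ enters cycle $i$ within $\delta\alpha_i$ of $\alpha_ib_\iota$, it leaves within $\frac12\delta\alpha_{i-1}$ of $\alpha_{i-1}b_{1-\iota}$. Any margins before the next cycle add at most $20\beta M\alpha_{i-1}\le\frac12\delta\alpha_{i-1}$.

Since $\eta(0)=0$, the curve enters its first cycle, numbered $\nu j$, with $\iota=0$. It passes through $\nu j$ cycles, and $\nu$ is odd. Therefore, for $3\beta\le t\le4\beta$,
$$c\ge2\beta,\qquad|\eta-\alpha_0b_{j\bmod2}|\le\delta\alpha_0. \tag{14}$$

*Step 4: later times.* Some $t_n$ lies in $[3\beta,4\beta]$. Suppose that (14) holds at a grid time $t_n$. Since $\partial_1f\le2\beta$, the point $z_n$ satisfies
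$$\hat c\ge2\beta-2\beta r\ge\tfrac32\beta,\qquad|\hat\eta|\le2\alpha_0+rM\kappa.$$
Thus (12) holds, only $I_0$ is active, and $\eta$ does not change in this step.

The number $c(t_{n+1})$ lies between $c(t_n)$ and $\hat c$. If $\hat c<c(t_n)$, then $\partial_1f(z_n)>0$, which forces $z_n^1>2$ and hence $\hat c\ge2\beta$. In either case $c(t_{n+1})\ge2\beta$.

By induction, (14) holds for all $t\ge3\beta$. Taking $e=(0,1/\alpha_0,0)$ proves (9). ∎

**Remark 8.** The degeneracy of the $\ell_p$ norm at the coordinate planes is essential here. Suppose that $E$ is finite-dimensional and that $\nabla^2g^*$ is locally Lipschitz and positive definite. For two solutions of (3), put $y=\nabla g(x)$ and $\tilde y=\nabla g(\tilde x)$. The relative entropy computation of Dafermos [14] gives, on bounded time intervals,
$$\frac d{dt}D_{g^*}(\tilde y,y)=\langle\tilde x-x,\tilde y'-y'\rangle+\langle\tilde x-x-\nabla^2g^*(y)(\tilde y-y),y'\rangle\le C\,D_{g^*}(\tilde y,y).$$
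So solutions are unique in that case. For equation (4), by contrast, no smoothness of the norm restores uniqueness.

In the second construction we prescribe two curves and then fit a convex function to them. Durand-Cartagena and Lemenant [15] used convex extension to realize a single Euclidean curve as a gradient curve. Here the velocities run around small triangles. A triangle of size $a$ increases the logarithm of the distance between the curves by order $a$, while convexity requires a loss of slope only of order $a^2$. We choose sizes with $\sum a_k=\infty$ and $\sum a_k^2<\infty$.

**Theorem 9.** *Let $E$ be a Banach space with a three-dimensional subspace $X$ that satisfies condition (a) or (b) of Lemma 6. Then some convex Lipschitz function on $E$ has two $C^1$ gradient curves that start at $0$, are nonconstant, and have no other common point.*

*If $X$ is the range of a norm-one projection, the same holds for some convex $C^1$ function. If $E=X$, this $C^1$ function can be chosen strongly convex.*

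*Proof.* We work first in $X$, with the objects given by Lemma 6. Identify $X$ and $X^*$ with $\mathbb R^3$, so that $\xi\times d\in X$ for $\xi,d\in X^*$. The letters $c$ and $C$ now denote positive constants.

*Step 1: an identity.* Put $L=\log\|\cdot\|$. Near $v_0$, the map $\nabla L(v)=Jv/\|v\|^2$ has inverse $V=\nabla\log N$. For $\xi$ near $\xi_0$, the matrix $S=\nabla^2\log N(\xi)$ has signature $(-,+,+)$, and $D^2L(V(\xi))=S^{-1}$. Homogeneity gives $S[\xi,\xi]=-1$ and $S[\xi,d]=-DN(\xi)[d]/N(\xi)$. Consequently,
$$D^2L(V(\xi))[\xi\times d,\xi\times d]=\frac{S[\xi,\xi]S[d,d]-S[\xi,d]^2}{\det S}=\frac{D^2N(\xi)[d,d]}{N(\xi)\,|\det S|}. \tag{15}$$

*Step 2: one loop.* For small $a>0$, put $\pi_1=\xi_0$ and $\pi_{i+1}=\pi_i+ad_i$, so that $\pi_4=\pi_1$. Put $d_4=d_1$. Starting from $(\pi,d)=(\xi_0,d_1)$, perform the following two moves for $i=1,2,3$ in turn.

* Move $\pi$ along the segment from $\pi_i$ to $\pi_{i+1}$, keeping $d$ fixed.
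* Keep $\pi$ fixed. Move $d$ along the ellipse $D^2N(\pi)[d,d]=\text{const}$ in $\Pi$ to a positive multiple of $d_{i+1}$.

Throughout the loop,
$$\pi'\times d=0,\qquad D^2N(\pi)[d',d]=0. \tag{16}$$
The loop ends at $(\xi_0,G(a)d_1)$, where
$$2\log G(a)=\sum_{i=1}^3\log\frac{D^2N(\pi_{i+1})[d_i,d_i]}{D^2N(\pi_i)[d_i,d_i]}=a\sum_{i=1}^3\chi(d_i)+o(a).$$
By (7), $G(a)\ge\exp(ca)$ for small $a$. Using one fixed smooth step function for all six moves, parametrize the loop smoothly on $[0,1]$ so that it is constant near the ends. Uniformly in $a$, we then have $c\le|d|\le C$, $|d'|+|d''|\le C$ and $|\pi'|+|\pi''|\le Ca$.

*Step 3: the curves.* For all large $k$, run the loop with $a=k^{-2/3}$ on $[1/(k+1),1/k]$. Multiply its $d$-component by a positive constant so that consecutive loops match. This defines smooth functions $\pi(t)$ and $d(t)$ for small $t>0$. Put
$$m(t)=1+t^{1/4},\qquad v(t)=m(t)\nabla N(\pi(t)),\qquad w(t)=\exp(-t)\,\pi(t)\times d(t).$$
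Then $\|v\|=m$, and $\nabla L(v)$ is a positive multiple of $\pi$. Since $\sum_{l\le k}l^{-2/3}$ has order $k^{1/3}$,
$$|\pi-\xi_0|\le Ct^{2/3},\qquad|\pi'|+|v'|\le Ct^{-4/3}, \tag{17}$$
$$0<|w|\le C\exp(-ct^{-1/3}),\qquad|w'|\le Ct^{-2}|w|,\qquad|w''|\le Ct^{-4}|w|. \tag{18}$$
Thus $\pi$ and $v$ extend continuously to $0$, and $w$ extends to a $C^2$ function with $w(0)=w'(0)=w''(0)=0$.

By (16), $w'=-w+\exp(-t)\,\pi\times d'$. Using (15), its polarization and the homogeneity of $D^2L$, we obtain
$$\langle w,\nabla L(v)\rangle=\langle w',\nabla L(v)\rangle=0,\qquad D^2L(v)[w',w]=-D^2L(v)[w,w]\le-c|w|^2. \tag{19}$$

Restrict these functions to $[0,T]$. Below, $o(1)$ denotes a quantity that tends to zero uniformly as $T\to0$. For $\epsilon=\pm1$, define
$$u_\epsilon(t)=\int_0^tv+\epsilon w(t),\qquad v_\epsilon=u_\epsilon',\qquad\xi_\epsilon=\nabla L(v_\epsilon).$$
We seek a convex function with value $-t$ and subgradient $-\xi_\epsilon(t)$ at $u_\epsilon(t)$. This requires the nonnegativity of
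$$\Gamma_{\epsilon,\epsilon'}(s,t)=\langle u_{\epsilon'}(t)-u_\epsilon(s),\xi_\epsilon(s)\rangle-(t-s).$$

*Step 4: two points on the same curve.* Let $0\le s<t\le T$, and put $\Delta=m(t)-m(s)$. Then $\Delta\ge\frac14t^{-3/4}(t-s)$.

By (17), $|\pi(t)-\pi(s)|$ is at most $Ct^{2/3}$ and also at most $Ct^{-4/3}(t-s)$. For $s<t/2$, the second bound follows from the first. Multiplying the two bounds gives $|\pi(t)-\pi(s)|^2\le Ct^{1/12}\Delta$. Hence
$$|v_\epsilon(t)-v_\epsilon(s)|^2=o(1)\Delta.$$
The derivative of $\|v_\epsilon\|-\|v\|$ is $O(|w'||v'|+|w''|)=o(1)$. Hence
$$\|v_\epsilon(t)\|-\|v_\epsilon(s)\|=(1+o(1))\Delta.$$

For $x$ and $\tilde x$ near $v_0$, Taylor's formula for the norm gives
$$\langle\tilde x,\nabla L(x)\rangle-1=\frac{\|\tilde x\|-\|x\|}{\|x\|}+O(|\tilde x-x|^2).$$
Thus, for all $s,\tau\in[0,T]$, in either order,
$$\langle v_\epsilon(\tau),\xi_\epsilon(s)\rangle-1=(1+o(1))\,(m(\tau)-m(s)).$$
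Integrate in $\tau$ from $s$ to $t$, and use $m'\ge\frac14T^{-3/4}$. For small $T$ this yields
$$\Gamma_{\epsilon,\epsilon}(s,t)\ge(t-s)^2,\qquad s,t\in[0,T]. \tag{20}$$

*Step 5: two points on different curves.* We have
$$\Gamma_{\epsilon,-\epsilon}(s,t)=\Gamma_{\epsilon,\epsilon}(s,t)-2\epsilon\langle w(t),\xi_\epsilon(s)\rangle.$$
By (18), $|w'|^2=o(1)|w|$. Expanding $\xi_\epsilon=\nabla L(v+\epsilon w')$ and using (19), we find that
$$\epsilon\langle w,\xi_\epsilon\rangle\le-(c-o(1))|w|^2,\qquad|\langle w',\xi_\epsilon\rangle|=O(|w'|^2)=o(1)|w|.$$
Also $w(t)=w(s)+(t-s)w'(s)+o(1)(t-s)^2$. Together with (20), this gives, for small $T$,
$$\Gamma_{\epsilon,-\epsilon}(s,t)\ge c\big((t-s)^2+|w(s)|^2\big). \tag{21}$$

If $u_\epsilon(s)=u_{\epsilon'}(t)$, then $\Gamma_{\epsilon,\epsilon'}(s,t)+\Gamma_{\epsilon',\epsilon}(t,s)=0$. By (20) and (21), the two curves are therefore injective and meet only at $0$.

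*Step 6: the convex function.* Extend each $\xi_\epsilon(s)$ to $E$ without changing its norm, and put
$$\varphi(x)=\sup_{\epsilon,\ s\in[0,T]}\big\{-s-\langle x-u_\epsilon(s),\xi_\epsilon(s)\rangle\big\}.$$
This function is convex and Lipschitz. By (20) and (21), $\varphi(u_\epsilon(t))=-t$ and $-\xi_\epsilon(t)\in\partial\varphi(u_\epsilon(t))$.

Reparametrize $u_\epsilon$ by $\tau=\int_0^t\|v_\epsilon\|^2$. Its velocity becomes $v_\epsilon/\|v_\epsilon\|^2$, and $\xi_\epsilon\in J(v_\epsilon/\|v_\epsilon\|^2)$. Both curves therefore satisfy (4).

Finally, (20) and (21) imply that
$$\Gamma_{\epsilon,\epsilon'}(s,t)\ge2\lambda\,|u_{\epsilon'}(t)-u_\epsilon(s)|^2$$
for some $\lambda>0$. So Lemma 5 applies in $X$, on the union of the two curves, to the values $-t-\lambda|u_\epsilon|^2$ and the gradients $-\xi_\epsilon-2\lambda u_\epsilon$. Adding $\lambda|\cdot|^2$ to the extension gives a strongly convex $C^1$ function $\Phi$ on $X$ with the same two gradient curves. If $P:E\to X$ is a norm-one projection, then $P^*$ extends functionals isometrically, so $\Phi\circ P$ has these gradient curves in $E$. ∎

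## 4. Applications (A Characterization of Hilbert Spaces)

Say that $E$ has the *uniqueness property* if any two gradient curves of a continuous convex function on $E$ with the same initial point agree on their common interval.

**Theorem 10.** *Let $E$ be a Banach space of dimension at least three. Suppose either that the norm is $C^3$ away from $0$ on every three-dimensional subspace, or that $E$ is an $L^p$ space with $1<p<\infty$. Then $E$ has the uniqueness property if and only if it is a Hilbert space.*

*Proof.* In a Hilbert space, monotonicity of $\partial\varphi$ shows that the distance between two gradient curves is nonincreasing. If $E$ is not a Hilbert space, the parallelogram law fails in some three-dimensional subspace. In the first case this subspace satisfies condition (b) of Lemma 6. In the second case $p\ne2$ and $E$ contains $\ell_p^3$. Theorem 9 applies in both cases. ∎

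The restriction on the dimension is necessary.

**Theorem 11.** *A normed plane has the uniqueness property if and only if it is strictly convex.*

*Proof.* Necessity is Example 1. For sufficiency, it is enough to prove uniqueness on a short initial interval.

Let $u$ be a gradient curve. For almost every $t$, we have $(\varphi\circ u)'=\langle u',\zeta\rangle$ for every $\zeta\in\partial\varphi(u)$. With (4), this gives
$$\|u'\|=\operatorname{dist}(0,\partial\varphi(u)),\qquad(\varphi\circ u)'=-\|u'\|^2. \tag{22}$$
A curve starting at a minimizer is therefore constant. Near any other point, the distance in (22) lies between positive constants. Two curves $u,\tilde u$ starting there can thus be reparametrized, by bi-Lipschitz changes of time, so that both have the decrease of $\varphi$ as parameter. Put $w=u-\tilde u$ in this parametrization. Since $\varphi(u)=\varphi(\tilde u)$, convexity gives, almost everywhere, functionals $\xi\in Ju'$ and $\tilde\xi\in J\tilde u'$ with
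$$\langle w,\xi\rangle\le0\le\langle w,\tilde\xi\rangle. \tag{23}$$

Consider the classical antinorm $\|w\|_a=\max_{\|x\|\le1}\det(x,w)$. For $w\ne0$, strict convexity makes the maximizer $e$ unique, so the antinorm has derivative $\det(e,\cdot)$ at $w$. The functional $\det(\cdot,w)/\|w\|_a$ belongs to $Je$ and vanishes on $w$. Hence, for every real $s$, the strictly convex function $\lambda\mapsto\frac12\|se+\lambda w\|^2$ has its minimum at $0$.

Write $u'=se+\lambda w$. Then $\langle w,\xi\rangle$ is a subgradient of this function at $\lambda$, so (23) gives $\lambda\le0$, that is, $\det(e,u')\le0$. In the same way, $\det(e,\tilde u')\ge0$. Thus $\|w\|_a$ is nonincreasing, and $w\equiv0$. By (22), the original parametrizations agree as well. ∎

In terms of (3), Theorem 9 gives a counterpart of Theorem 7 in which the operator is prescribed and the Bregman function is chosen.

**Corollary 12.** *Let $X$ satisfy condition (a) or (b) of Lemma 6, and let $A$ be the duality mapping of $X^*$. There is an admissible function $g$ on $X^*$ for which (3) has two distinct local solutions with the same initial value.*

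*Proof.* Let $\Phi$ be the strongly convex $C^1$ function of Theorem 9. Then $g=\Phi^*$ is admissible. For each of the two gradient curves $u$, the curve $x=\nabla\Phi(u)$ satisfies $\nabla g(x)=u$ and $u'\in-Ax$. ∎

We do not know whether the smoothness assumption in Theorem 10 can be removed.
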